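# On the Role of Unilateral Capacity in Learning Equilibria of General-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning problems are games whose payoffs are averages over an unknown distribution. General guarantees for learning their equilibria from samples depend on the complexity of the joint action space or on a sequential complexity measure. We ask whether it is enough for the payoffs to have small VC dimension or Rademacher complexity when only one player's action varies. We settle this question for coarse correlated, correlated and Nash equilibria, and for any number of players. In every two-player general-sum game with unilateral capacity $d$, an $\epsilon$-coarse correlated equilibrium can be learned from $\widetilde O(d/\epsilon^3)$ samples, and an $\epsilon$-correlated equilibrium from $C(\epsilon)\,d$ samples. These bounds are optimal in $d$ and independent of the number of actions. They hold even when the joint VC dimension and the Littlestone dimension are arbitrarily large. In contrast, no bound in terms of unilateral capacity exists for Nash equilibria with two players, or for coarse correlated equilibria with three. We also determine exactly which of the four unilateral capacities of a two-player game must be bounded.

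## 1 Introduction

Learning systems are often trained against other optimizing agents. Adversarial training, learning under distribution shift and the analysis of simulated markets all lead to games in which each payoff is an expectation over data. The distribution of the data is unknown, so an equilibrium must be found from a sample and must remain an approximate equilibrium on the population.

For a single decision maker, this task is governed by the VC dimension or Rademacher complexity of the payoff class. There are two standard ways to extend that theory to games. One estimates the payoffs of all action profiles at once, and pays for the complexity of the joint class [1, 2]. The other runs no-regret dynamics on fresh samples, and pays for a sequential complexity such as the Littlestone dimension [3–7]. Both quantities can be arbitrarily large in games where every row and every column of the payoff table is a class of VC dimension one.

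An equilibrium, however, is defined through deviations of one player at a time. This suggests measuring capacity one player at a time as well. Montasser, Shao and Abbe [8] met this issue in a zero-sum game between predictors and data transformations. They showed that proper learners can need as many samples as the VC dimension of the composed class, and left open whether improper learners can do better. We study the general form of this question: *in which games, and for which solution concepts, do unilateral capacities control the sample complexity?*

In this work, we show that the answer changes between two and three players, and between correlated and Nash equilibria. Let $d_{ij}$ be the capacity of player $i$'s payoff when only player $j$'s action varies. Our results give the following classification, in which "none" means that no bound in terms of $d$ and $\epsilon$ exists.

| Players | Capacities bounded by $d$ | Coarse correlated | Correlated | Nash |
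|---|---|---|---|---|
| two | $d_{11},d_{22}$ and at least one of $d_{12},d_{21}$ | $\widetilde O(d/\epsilon^3)$ | $C(\epsilon)\,d$ | none |
| two | any other subset | none | none | none |
| three or more | all | none | none | none |

The main difficulty is specific to general-sum games. The payoff of the recommended profile depends on both learned actions, and unilateral bounds do not prevent it from overfitting. In a zero-sum game, this term cancels when the two players' deviation gains are added. In general it does not. We control it by letting the players respond to posteriors built from nested parts of the sample, and by showing that the disadvantage of the less informed player telescopes. Our contributions are:

- Reducing the learning of equilibria to a Bayesian max-min problem over exchangeable samples
- Proving that coarse correlated and correlated equilibria of two-player general-sum games can be learned with sample complexity linear in the unilateral capacity
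- Showing that this fails for Nash equilibria, for three players, and whenever one of our three capacity assumptions is dropped

## 2 Related Work

Equilibria of sampled games are studied in empirical game-theoretic analysis. Reference [1] bounds the error of the empirical payoff table by a union bound, and [2] uses the Rademacher complexity of the class indexed by all profiles. Another line of work uses online learning. Finite sequential complexity gives no-regret algorithms [3], and hence approximate coarse correlated equilibria in large or infinite games [4, 5]. The reductions in [6, 7] extend this to correlated equilibria. Our upper bounds need neither joint uniform convergence nor online learnability.

Generalization in min-max problems has also been analyzed through algorithmic stability, under smoothness or concavity assumptions [9, 10]. In adversarially robust learning, improper rules succeed where uniform convergence fails [11]. Montasser [12] recently obtained sample complexity linear in the VC dimension by bagging, and optimal rates are studied in [13]. The passage from a held-out guarantee to a population guarantee in our Proposition 1 is in the spirit of [12] and of the permutation argument in [14]. These min-max results, like [8], concern players with opposite objectives.

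Our proofs use several further known ideas. Hart and Schmeidler [15] derived the existence of correlated equilibria from the minimax theorem. The view of a random deviation as a Markov chain on actions is also used in [16]. Minimax duality is combined with posterior sampling in bandit theory [17, 18], and Ramsey homogenization appears in private learning [19]. Our lower bound for Nash equilibria uses an imitation game [20] and a Lipschitz map built around a long path [21], a combination familiar from [22].

## 3 Preliminaries: Sampled Games and Their Equilibria

A *sampled game* with $m$ players consists of finite action sets $A_1,\dots,A_m$, a finite state space $Z$, and payoffs
$$u_i:A_1\times\dots\times A_m\times Z\to[0,1].$$
When an argument of a function is a distribution, we take the expectation. When the state argument is a finite sequence of states, we take the average over the sequence.

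A *learner* knows the game and receives a sample $S\sim P^n$ from an unknown distribution $P$ on $Z$. It returns a distribution $\mu$ over action profiles. We call $\mu$ an *$\epsilon$-correlated equilibrium* ($\epsilon$-CE) if, for every player $i$ and every map $\phi:A_i\to A_i$,
$$\mathbb E_{a\sim\mu}\big[u_i(\phi(a_i),a_{-i},P)-u_i(a,P)\big]\le\epsilon .$$
It is an *$\epsilon$-coarse correlated equilibrium* ($\epsilon$-CCE) if this holds for constant maps $\phi$. An *$\epsilon$-Nash equilibrium* is an $\epsilon$-CCE that is a product distribution.

Finite action sets ensure that equilibria exist, and our upper bounds do not depend on their sizes or on $|Z|$. Finiteness of $Z$ is no restriction. A measurable state space splits into finitely many cells on which all payoffs vary arbitrarily little, and each cell can be replaced by one of its points.

**Definition 1.** The *capacity* of a class $\mathcal F$ of functions $Z\to[0,1]$ is the least $d\ge1$ such that, for all $t$ and all $z_1,\dots,z_t\in Z$,
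$$\mathbb E_\sigma\sup_{f\in\mathcal F}\Big|\frac1t\sum_{k=1}^t\sigma_kf(z_k)\Big|\le\sqrt{d/t},$$
where the $\sigma_k$ are independent uniform signs. The *unilateral capacity* $d_{ij}$ is the maximum, over $a_{-j}$, of the capacity of $\{u_i(a_j,a_{-j},\cdot):a_j\in A_j\}$.

A binary class of VC dimension $v\ge1$ has capacity $O(v)$ [23]. The indicators of a nested family of sets have capacity at most $4$, by Doob's maximal inequality. By the triangle inequality, the bound $d_{ij}$ still holds when $a_{-j}$ is replaced by a fixed mixture.

The following example separates these capacities from the usual ones. Let $Z=\{0,1,*\}^K$, where $*$ marks an erased bit. For a binary string $v$ of length at most $K$, put
$$\chi_v(z)=\mathbf 1\big[z_k\in\{v_k,*\}\text{ for all }k\le|v|\big].\tag{1}$$
Let $a\wedge b$ be the longest common prefix of $a,b\in\{0,1\}^K$, and consider the payoff $\chi_{a\wedge b}(z)$.

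- When either action is fixed, the class is nested, so its capacity is at most $4$.
- The joint class has VC dimension at least $K$. Indeed, $\chi_a(z)=a_k$ when $z$ reveals only a $1$ in position $k$.
- As a class of functions of $(b,z)$ indexed by $a$, it has Littlestone dimension $K$. Given $a_1,\dots,a_{k-1}$, let $b$ extend this prefix with $b_k=1$, and let $z$ reveal only a $0$ in position $k$. The payoff is then $1-a_k$.

For this payoff, both classical parameters are no better than the logarithm of the number of actions.

## 4 A Max-Min Approach to Learning Equilibria

Consider two players with action sets $A$ and $B$. A *deviation* is a pair $\delta=(\phi,\psi)$ of maps $\phi:A\to A$ and $\psi:B\to B$. Its gain is
$$\Gamma_\delta(a,b,z)=u_1(\phi(a),b,z)-u_1(a,b,z)+u_2(a,\psi(b),z)-u_2(a,b,z).$$
Let $\mathcal D_{\rm ce}$ contain all deviations. Let $\mathcal D_{\rm cce}$ be the disjoint union of $A$ and $B$, where an action stands for the deviation in which its owner always switches to it and the other map is the identity. If $\Gamma_\delta(\mu,P)\le\epsilon$ for all $\delta$ in one of these sets, then $\mu$ is an $\epsilon$-equilibrium of the corresponding kind.

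Fix integers $R,t\ge1$ and put $n=(R+1)t$. We split a sequence $X\in Z^n$ into blocks $X_0,X_1,\dots,X_R$ of length $t$. The block $X_0$ is held out, and $W=(X_1,\dots,X_R)$ is the training part. A *rule* $M$ maps $W$ to a distribution on $A\times B$.

**Definition 2.** A *symmetric prior* is a law of $(\delta,X)\in\mathcal D\times Z^n$ that is invariant under permutations of the $n$ coordinates of $X$. We define
$$\operatorname{Val}(\mathcal D,R,t)=\max_{\text{symmetric priors}}\ \min_{M}\ \mathbb E\,\Gamma_\delta\big(M(W),X_0\big).$$

Here the rule may depend on the prior, and the deviation is chosen without knowing which states are held out. The next proposition shows that this easier problem is enough. All proofs are in the Appendix.

**Proposition 1.** *Suppose $d_{11},d_{22}\le d$. There is a learner using $n=(R+1)t$ samples whose output $\mu_S$ satisfies, for every $P$ and every $\omega\in(0,1)$, with probability at least $1-\omega$,*
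$$\max_{\delta\in\mathcal D}\Gamma_\delta(\mu_S,P)\le\operatorname{Val}(\mathcal D,R,t)+8\sqrt{\frac dt}+\sqrt{\frac{8\ln(1/\omega)}t}.$$

The learner first solves a finite linear program that does not depend on the data. It then averages the resulting rule over all orderings of the sample.

## 5 Sample Complexity Bounds for Two-Player Games

We now bound the value in Definition 2. Three of the four unilateral capacities suffice for this purpose.

**Assumption 1.** The game has two players, and $d_{11},d_{22},d_{12}\le d$.

Nothing is assumed about how $u_2$ depends on the first player's action. By exchanging the players, $d_{21}$ may replace $d_{12}$.

**Theorem 1.** *Under Assumption 1, for all $\epsilon,\omega\in(0,1)$ there is a learner that, for every $P$, returns an $\epsilon$-CCE with probability at least $1-\omega$ from*
$$n=O\Big(\frac{d+\ln(1/(\epsilon\omega))}{\epsilon^3}\Big)$$
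*samples.*

In the proof, each player imitates the deviator. The first draws an action from a posterior given $s$ blocks, and the second from a posterior given $s+1$ blocks. The extra block estimates the whole row of the first player's strategy, so the second player has almost nothing to gain by deviating. The first player's gain is close to the increment $V_{s+1}-V_s$ of a bounded sequence, which is small on average over $s$.

The same conclusion holds against deviations that depend on the recommended action, at a larger cost in $\epsilon$.

**Theorem 2.** *Under Assumption 1, for all $\epsilon,\omega\in(0,1)$ there is a learner that, for every $P$, returns an $\epsilon$-CE with probability at least $1-\omega$ from*
$$n\le C(\epsilon)\,\big(d+\ln(1/\omega)\big)$$
*samples. The constant $C(\epsilon)$ depends only on $\epsilon$ and is at most a tower of exponentials of height $O(1/\epsilon)$.*

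Here the players compose posterior versions of the deviation maps. The first composes them in order of increasing information, and the second in order of decreasing information. With these opposite orders, either player's true deviation appends one more factor to that player's composition. Ramsey's theorem provides sample sizes at which the expected payoffs depend, up to a small error, only on the two lengths. Both gains then telescope.

## 6 Impossibility Results

The next theorem shows that the scope of Theorems 1 and 2 cannot be enlarged. In it, a learner must succeed with probability at least $3/4$ for every $P$, and it may be randomized.

**Theorem 3.**

*(a) For all integers $k\ge1$ and all $0<\epsilon\le1/32$, there is a two-player game with $d_{11}\le k$ and $d_{12}=d_{21}=d_{22}=1$ in which learning an $\epsilon$-CCE requires $\Omega(k/\epsilon^2)$ samples.*

*Moreover, for every $K$, each of the following tasks requires $\Omega(\log K)$ samples in some game with $2^{O(K)}$ actions:*

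*(b) learning a $\frac1{12}$-CCE with two players and $d_{11}=d_{22}=1$;*

*(c) learning a $\frac1{12}$-CCE with three players and all nine $d_{ij}\le25$;*

*(d) learning an $\epsilon_0$-Nash equilibrium with two players and all four $d_{ij}\le121$, where $\epsilon_0>0$ is an absolute constant.*

Fix the number of players and a solution concept. Call a set $E$ of index pairs *sufficient* if, for all $d,\epsilon,\omega$, one sample size works for every game with $d_{ij}\le d$ for all $(i,j)\in E$.

**Corollary 1.** *With two players, $E$ is sufficient for CCE if and only if it contains $(1,1)$, $(2,2)$ and at least one of $(1,2)$, $(2,1)$. The same holds for CE, and no set is sufficient for Nash equilibria. With three or more players, no set is sufficient for any of the three concepts.*

## 7 Conclusion

We have determined when unilateral capacities control the sample complexity of learning equilibria. They do so for correlated and coarse correlated equilibria of two-player games, with the optimal linear dependence on capacity. They do not for Nash equilibria or for more players. Our results leave the dependence on accuracy open: the exponent of $1/\epsilon$ for CCE lies between $2$ and $3$, and we do not know whether the tower in Theorem 2 is needed. Our learners are also not computationally efficient, and finding oracle-efficient versions is a natural next problem.

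## Appendix A: Proofs

We use two standard facts [23].

- *Symmetrization.* If $\mathcal F$ has capacity at most $d$ and $Y\sim P^t$, then $\mathbb E\sup_f|f(P)-f(Y)|\le2\sqrt{d/t}$.
- *Bounded differences.* If $\xi$ is a function of $t$ independent variables, and changing one of them changes $\xi$ by at most $c$, then $\mathbb Ee^{\lambda\xi}\le\exp(\lambda\mathbb E\xi+\lambda^2tc^2/8)$.

### A.1 Proof of Proposition 1

For $S\in Z^n$ and a permutation $\pi$ of its coordinates, let $X_0^\pi$ and $W^\pi$ be the held-out and training parts of the permuted sequence $S^\pi$. Consider the zero-sum game in which one side picks a rule $M$ and the other picks $(\delta,S)\in\mathcal D\times Z^n$. The payoff is $\mathbb E_\pi\Gamma_\delta(M(W^\pi),X_0^\pi)$, with $\pi$ uniform.

The rules form a polytope, the payoff is linear in $M$, and the other side has finitely many choices. Under any mixture of those choices, the law of $(\delta,S^\pi)$ is a symmetric prior. By the minimax theorem, there is a single rule $M$ such that
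$$\mathbb E_\pi\,\Gamma_\delta\big(M(W^\pi),X_0^\pi\big)\le\operatorname{Val}(\mathcal D,R,t)\qquad\text{for all }\delta\in\mathcal D,\ S\in Z^n.\tag{2}$$
The learner returns $\mu_S=\mathbb E_\pi M(W^\pi)$.

For a sequence $X$ with parts $X_0$ and $W$, define
$$\xi(X)=2\,\mathbb E_{(a,b)\sim M(W)}\Big[\max_{a'}\big|u_1(a',b,P)-u_1(a',b,X_0)\big|+\max_{b'}\big|u_2(a,b',P)-u_2(a,b',X_0)\big|\Big].$$
Every deviation satisfies $\Gamma_\delta(M(W),P)\le\Gamma_\delta(M(W),X_0)+\xi(X)$. Averaging over $\pi$ and using (2) gives
$$\max_\delta\Gamma_\delta(\mu_S,P)\le\operatorname{Val}(\mathcal D,R,t)+\mathbb E_\pi\xi(S^\pi).$$

Let $X\sim P^n$ and condition on $W$. By symmetrization, $\xi(X)$ has conditional mean at most $8\sqrt{d/t}$. Changing one state of $X_0$ changes it by at most $4/t$. Each $S^\pi$ has law $P^n$, so Jensen's inequality gives, for $\lambda\ge0$,
$$\mathbb E_S\exp\big(\lambda\,\mathbb E_\pi\xi(S^\pi)\big)\le\mathbb Ee^{\lambda\xi(X)}\le\exp\big(8\lambda\sqrt{d/t}+2\lambda^2/t\big).$$
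Chernoff's bound completes the proof. ∎

### A.2 Proof of Theorem 1

We begin with a lemma that compares two blocks. A random pair $(Y,Y')\in Z^t\times Z^t$ is *swap-invariant* if its law is unchanged when $Y_k$ and $Y'_k$ are exchanged for any fixed set of indices $k$. Under a symmetric prior, any two distinct blocks are swap-invariant. This remains true after conditioning on $\delta$, on other blocks, or on both.

**Lemma 1.** *Let $\mathcal F$ have capacity at most $d$, let $(Y,Y')$ be swap-invariant, and put $\Delta=\sup_{f\in\mathcal F}|f(Y)-f(Y')|$. Then $\mathbb E\Delta\le2\sqrt{d/t}$, and for $\lambda\ge0$,*
$$\mathbb Ee^{\lambda\Delta}\le F(\lambda):=\exp\big(2\lambda\sqrt{d/t}+\lambda^2/(2t)\big).$$
*Moreover, if $N\ge2$ and a random variable $\Delta'$ satisfies $\mathbb Ee^{\lambda\Delta'}\le NF(\lambda)$ for all $\lambda\ge0$, then*
$$\mathbb E\Delta'\le\kappa:=2\sqrt{d/t}+\sqrt{2\ln N/t}.$$

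*Proof.* By swap-invariance, $\Delta$ has the same law as $\sup_f|\frac1t\sum_k\sigma_k(f(Y_k)-f(Y'_k))|$. Given $(Y,Y')$, this has mean at most $2\sqrt{d/t}$, and it changes by at most $2/t$ when one sign changes. This proves the first two claims. For the last, Jensen's inequality gives
$$\mathbb E\Delta'\le\frac{\ln N}\lambda+2\sqrt{d/t}+\frac\lambda{2t}.$$
Take $\lambda=\sqrt{2t\ln N}$. ∎

In particular, the maximum of $N$ variables of the form $\Delta$ has mean at most $\kappa$.

Put $N=\lceil4/\epsilon\rceil$ and $R=N+1$. We will show that
$$\operatorname{Val}(\mathcal D_{\rm cce},R,t)\le 2/N+5\kappa.\tag{3}$$
Since $2/N\le\epsilon/2$, the theorem then follows from Proposition 1 with $t=O\big((d+\ln(1/(\epsilon\omega)))/\epsilon^2\big)$.

**The rule.** Fix a symmetric prior and actions $a_0\in A$, $b_0\in B$. Let $p=\Pr(\delta\in A\mid W)$ be the posterior probability that the first player is the deviator. Round it as follows:
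$$c=\min\{\lfloor Np\rfloor,N-1\},\qquad\bar p=\frac cN,\qquad\bar q=\frac{N-1-c}N .$$
Then $c$ takes at most $N$ values, $\bar p\le p$, $\bar q\le1-p$, and $\bar p+\bar q=1-1/N$.

Given $W$, draw two auxiliary actions with fresh randomness.

- If $\bar p>0$, draw $a^\circ$ from the law of $\delta$ given $W$ and $\delta\in A$. Otherwise put $a^\circ=a_0$.
- If $\bar q>0$, draw $b^\circ$ from the law of $\delta$ given $W$ and $\delta\in B$. Otherwise put $b^\circ=b_0$.

Let $\mathcal G_s$ be generated by $c,X_1,\dots,X_s$. Let $\alpha_s$ and $\beta_s$ be the conditional laws of $a^\circ$ and $b^\circ$ given $\mathcal G_s$. They are functions of $W$, and we use the rule
$$M(W)=\frac1N\sum_{s=1}^N\alpha_s\otimes\beta_{s+1}.$$
Fix $s\in\{1,\dots,N\}$. We bound the expected gain against the $s$-th term.

**Step 1: removing the held-out block.** For each $k\in\{0,\dots,N-1\}$, let $\alpha_s^k$ be the law of $a^\circ$ given $X_1,\dots,X_s$ and $c=k$. If that event is impossible, let it be the point mass at $a_0$. Thus $\alpha_s=\alpha_s^c$, and each $\alpha_s^k$ depends only on $X_1,\dots,X_s$. For $i=1,2$, set
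$$\Delta_i=\max_k\max_b\big|u_i(\alpha_s^k,b,X_0)-u_i(\alpha_s^k,b,X_{s+1})\big|.$$
Condition on $X_1,\dots,X_s$. Since $d_{12},d_{22}\le d$, Lemma 1 gives $\mathbb E\Delta_i\le\kappa$. Also set
$$\Delta_0=\mathbf 1[\delta\in A]\,\max_b\big|u_1(\delta,b,X_0)-u_1(\delta,b,X_1)\big|.$$
Conditioning on $\delta$ gives $\mathbb E\Delta_0\le\kappa$.

Define two functions that depend on the data only through $W$ and take values in $[-1,1]$:
$$T_1(a)=u_1(a,\beta_{s+1},X_1)-u_1(\alpha_s,\beta_{s+1},X_{s+1}),$$
$$T_2(b)=u_2(\alpha_s,b,X_{s+1})-u_2(\alpha_s,\beta_{s+1},X_{s+1}).$$
The gain $\Gamma_\delta(\alpha_s\otimes\beta_{s+1},X_0)$ is at most $T_1(\delta)+\Delta_0+\Delta_1$ when $\delta\in A$. It is at most $T_2(\delta)+2\Delta_2$ when $\delta\in B$. Given $W$, these cases have probabilities $p$ and $1-p$. Replacing those weights by $\bar p$ and $\bar q$ in the $T$-terms costs at most $1/N$. Hence
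$$\mathbb E\,\Gamma_\delta(\alpha_s\otimes\beta_{s+1},X_0)\le\mathbb E[\bar p\,T_1(a^\circ)]+\mathbb E[\bar q\,T_2(b^\circ)]+\frac1N+4\kappa.\tag{4}$$

**Step 2: the second player.** The variables $\bar q$, $\alpha_s$ and $X_{s+1}$ are $\mathcal G_{s+1}$-measurable, and $b^\circ$ has conditional law $\beta_{s+1}$. Therefore $\mathbb E[\bar q\,T_2(b^\circ)]=0$.

**Step 3: the first player.** Put $V_s=\mathbb E[\bar p\,u_1(\alpha_s,\beta_s,X_1)]\in[0,1]$. Conditioning on $\mathcal G_{s+1}$ in the first two lines below, and on $\mathcal G_s$ in the third, gives
$$\begin{aligned}
\mathbb E[\bar p\,u_1(a^\circ,\beta_{s+1},X_1)]&=V_{s+1},\\
\mathbb E[\bar p\,u_1(\alpha_s,\beta_{s+1},X_{s+1})]&=\mathbb E[\bar p\,u_1(\alpha_s,b^\circ,X_{s+1})],\\
\mathbb E[\bar p\,u_1(\alpha_s,b^\circ,X_1)]&=V_s.
\end{aligned}$$
With $\Delta_3(W,b)=\max_a|u_1(a,b,X_1)-u_1(a,b,X_{s+1})|$, it follows that
$$\mathbb E[\bar p\,T_1(a^\circ)]\le V_{s+1}-V_s+\mathbb E\,\Delta_3(W,b^\circ).$$

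To bound the last term, let $b_\delta=\delta$ if $\delta\in B$, and let $b_\delta=b_0$ otherwise. We claim that for all $b$,
$$\Pr(b^\circ=b\mid W)\le N\Pr(b_\delta=b\mid W).$$
If $\bar q>0$, this holds because $1-p\ge1/N$. If $\bar q=0$, then $b^\circ=b_0$ and $\Pr(b_\delta=b_0\mid W)\ge p\ge(N-1)/N\ge1/N$, so it holds again.

Apply Lemma 1 given $\delta$, using $d_{11}\le d$. Together with the claim, it yields
$$\mathbb Ee^{\lambda\Delta_3(W,b^\circ)}\le N\,\mathbb Ee^{\lambda\Delta_3(W,b_\delta)}\le NF(\lambda).$$
Thus $\mathbb E\,\Delta_3(W,b^\circ)\le\kappa$.

Steps 2 and 3 bound the right side of (4) by $V_{s+1}-V_s+1/N+5\kappa$. Averaging over $s$ proves (3). ∎

### A.3 Proof of Theorem 2

Put $L=\lceil8/\epsilon\rceil$. By the hypergraph Ramsey theorem, there is an $R$ with the following property. Every coloring of the $(2L+2)$-element subsets of $\{1,\dots,R\}$ with $(L+1)^{2(L+1)^2}$ colors has a monochromatic set of size $4L+4$. By [24], $R$ can be taken to be at most a tower of height $O(L)$. We will show that
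$$\operatorname{Val}(\mathcal D_{\rm ce},R,t)\le4/L+12\sqrt{d/t}.\tag{5}$$
The theorem then follows from Proposition 1 with $t=O((d+\ln(1/\omega))/\epsilon^2)$.

Fix a symmetric prior, with $\delta=(\phi,\psi)$. Let $\mathcal F_s$ be generated by $X_1,\dots,X_s$. Define the random stochastic matrices
$$\Phi_s(a,a')=\Pr(\phi(a)=a'\mid\mathcal F_s),\qquad\Psi_s(b,b')=\Pr(\psi(b)=b'\mid\mathcal F_s).$$
We treat mixed actions as row vectors, and write $\alpha\phi$ and $\beta\psi$ for their images under the deviation maps. Fix point masses $\alpha_\emptyset$ on $A$ and $\beta_\emptyset$ on $B$. For subsets $I=\{i_1<\dots<i_k\}$ and $J=\{j_1<\dots<j_l\}$ of $\{1,\dots,R\}$, put
$$\alpha_I=\alpha_\emptyset\Phi_{i_1}\cdots\Phi_{i_k},\qquad\beta_J=\beta_\emptyset\Psi_{j_l}\cdots\Psi_{j_1}.$$
For nonempty $I,J$ with $\max I<\min J$, define
$$U_1(I,J)=\mathbb E\,u_1(\alpha_I,\beta_J,X_1),\qquad U_2(I,J)=\mathbb E\,u_2(\alpha_I,\beta_J,X_{1+\max I}).$$

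**Lemma 2.** *Let $I,J$ be nonempty with $\max I<s<\min J$, and put $\bar\beta=\mathbb E[\beta_J\mid\mathcal F_s]$. Then*
$$\mathbb E\,\Gamma_\delta(\alpha_I\otimes\bar\beta,X_0)\le U_1(I\cup\{s\},J)-U_1(I,J)+U_2(I,J\cup\{s\})-U_2(I,J)+12\sqrt{d/t}.$$

*Proof.* Write $x\approx y$ for $|x-y|\le2\sqrt{d/t}$. By Lemma 1, each of the following variables has mean at most $2\sqrt{d/t}$.

1. $\max_b|u_1(\alpha,b,X_0)-u_1(\alpha,b,X_s)|$, for $\alpha=\alpha_I$ and for $\alpha=\alpha_I\phi$. Condition on $\delta$ and $\mathcal F_{s-1}$, which fixes $\alpha$, and use $d_{12}\le d$.

2. $\max_a|u_1(a,\beta_J,X_s)-u_1(a,\beta_J,X_1)|$. By symmetry of the prior, $\Psi_j$ is unchanged when the states in the first $j$ blocks are permuted. Every $j\in J$ exceeds $s$, and $s\ge2$. So $\beta_J$ is unchanged by exchanges between the distinct blocks $X_1$ and $X_s$. These blocks are therefore swap-invariant given $\beta_J$, and we use $d_{11}\le d$.

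3. $\max_b|u_2(\alpha_I,b,X_0)-u_2(\alpha_I,b,X_r)|$, where $r=1+\max I\le s$. Condition on $\mathcal F_{r-1}$ and use $d_{22}\le d$.

The orders of composition give $\alpha_I\Phi_s=\alpha_{I\cup\{s\}}$ and $\beta_J\Psi_s=\beta_{J\cup\{s\}}$. Hence
$$\mathbb E[\alpha_I\phi\mid\mathcal F_s]=\alpha_{I\cup\{s\}},\qquad\mathbb E[\bar\beta\psi\mid\mathcal F_s]=\bar\beta\Psi_s=\mathbb E[\beta_{J\cup\{s\}}\mid\mathcal F_s].$$
In the four chains below, the equalities follow by conditioning on $\mathcal F_s$, and the approximations follow from items 1–3:
$$\begin{aligned}
\mathbb E\,u_1(\alpha_I\phi,\bar\beta,X_0)&\approx\mathbb E\,u_1(\alpha_I\phi,\bar\beta,X_s)=\mathbb E\,u_1(\alpha_{I\cup\{s\}},\beta_J,X_s)\approx U_1(I\cup\{s\},J),\\
\mathbb E\,u_1(\alpha_I,\bar\beta,X_0)&\approx\mathbb E\,u_1(\alpha_I,\bar\beta,X_s)=\mathbb E\,u_1(\alpha_I,\beta_J,X_s)\approx U_1(I,J),\\
\mathbb E\,u_2(\alpha_I,\bar\beta\psi,X_0)&\approx\mathbb E\,u_2(\alpha_I,\bar\beta\psi,X_r)=U_2(I,J\cup\{s\}),\\
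\mathbb E\,u_2(\alpha_I,\bar\beta,X_0)&\approx\mathbb E\,u_2(\alpha_I,\bar\beta,X_r)=U_2(I,J).
\end{aligned}$$
There are six approximations in total, which proves the lemma. ∎

To prove (5), color each $(2L+2)$-element set $Y\subseteq\{1,\dots,R\}$ by the list of numbers $\lfloor L\,U_i(I,J)\rfloor$, for $i\in\{1,2\}$ and $1\le k,l\le L+1$. Here $I$ consists of the first $k$ elements of $Y$, and $J$ of the next $l$. Let $H$ be a monochromatic set of size $4L+4$, and let $H_0$ be its first half.

Any subset of $H_0$ can be completed to a $(2L+2)$-element subset of $H$ using elements of the second half. Consequently, there are numbers $v_i(k,l)\in[0,1]$ such that
$$v_i(|I|,|J|)\le U_i(I,J)\le v_i(|I|,|J|)+1/L$$
whenever $I,J\subseteq H_0$, $\max I<\min J$ and $1\le|I|,|J|\le L+1$.

For $1\le k,l\le L$, let $I$ be the first $k$ elements of $H_0$, let $s$ be the next element, and let $J$ be the following $l$. Put $M_{k,l}(W)=\alpha_I\otimes\mathbb E[\beta_J\mid\mathcal F_s]$. By Lemma 2, the expected gain against $M_{k,l}$ is at most
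$$v_1(k+1,l)-v_1(k,l)+v_2(k,l+1)-v_2(k,l)+\frac2L+12\sqrt{d/t}.$$
Let $M$ be the average of these $L^2$ rules. The first difference telescopes in $k$ and the second in $l$, so each averages to at most $1/L$. This proves (5). ∎

### A.4 Proof of Theorem 3

Parts (b)–(d) use one family of distributions. For $\theta\in\{0,1\}^K$ and a constant $\eta\in(0,1)$, let $P_\theta$ be the law of the state $z\in\{0,1,*\}^K$ obtained by erasing each bit of $\theta$ independently with probability $\eta$. Under $P_\theta$, the function $\chi_v$ in (1) equals $1$ if $v$ is a prefix of $\theta$, and otherwise has mean at most $\eta$.

**Lemma 3.** *Suppose that a randomized procedure recovers $\theta$ with probability at least $1/8$ from $n$ samples of $P_\theta$, for every $\theta$. Then $n\ge\ln(K/5)/\ln(1/\eta)$.*

*Proof.* Let $\theta$ be uniform. The number $Y$ of positions erased in all samples is binomial with parameters $K$ and $\eta^n$. Given the samples, the bits in these positions are independent and uniform. Hence
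$$1/8\le\mathbb E\,2^{-Y}=(1-\eta^n/2)^K\le e^{-K\eta^n/2},$$
so $K\eta^n\le5$. ∎

For (b)–(d), it is therefore enough to construct a game in which every approximate equilibrium for $P_\theta$ yields a guess of $\theta$ that is correct with probability at least $1/4$.

**Part (a).** This is the classical lower bound for agnostic learning. Let $Z=\{1,\dots,k\}\times\{\pm1\}$, $A=\{\pm1\}^k$ and $|B|=1$. Put $u_1(a,b,(x,y))=(1+a_xy)/2$ and $u_2=0$. By Cauchy–Schwarz, the average in Definition 1 for $d_{11}$ is at most $(1+\sqrt k)/(2\sqrt t)$, so $d_{11}\le k$. The other three classes are singletons.

For $\vartheta\in\{\pm1\}^k$, let $x$ be uniform and let $y=\vartheta_x$ with probability $1/2+8\epsilon$. Deviating to $\vartheta$ gains $16\epsilon$ times the expected fraction of coordinates where $a\ne\vartheta$. An action drawn from the learner's output therefore has expected error fraction at most $1/16+1/4$.

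Flipping one coordinate of $\vartheta$ changes the law of the sample by $O(n\epsilon^2/k)$ in Kullback–Leibler divergence. By Pinsker's inequality, for uniform $\vartheta$, any estimate of that coordinate errs with probability at least $1/2-O(\sqrt{n\epsilon^2/k})$. Hence $n=\Omega(k/\epsilon^2)$.

**Part (b).** Let $\eta=\epsilon=1/12$ and $A=B=\{0,1\}^K$. For $a\ne b$, let $v=a\wedge b$, and let $v'$ be the prefix of $b$ of length $|v|+1$. Define
$$u(a,b,z)=\chi_v(z)-\chi_{v'}(z)\quad(a\ne b),\qquad u(b,b,z)=\chi_b(z).$$
Set $u_1(a,b,z)=u(a,b,z)$ and $u_2(a,b,z)=u(b,a,z)$.

For fixed $b$, these functions indicate where $z$ first contradicts $b$, or that it never does. Distinct ones thus have disjoint supports. Bounding the maximum of their Rademacher sums by the Euclidean norm gives $d_{11}=d_{22}=1$.

Under $P_\theta$, the action $\theta$ earns at least $1-\eta$ against every action. At a profile with $a\ne b$, the two payoffs sum to $\chi_v(z)\mathbf 1[z_{|v|+1}\ne*]\le1$. At $a=b\ne\theta$, their expected sum is at most $2\eta\le1$. So every $\epsilon$-CCE $\mu$ satisfies
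$$2(1-\eta-\epsilon)\le1+\mu(\theta,\theta).$$
Thus $\mu(\theta,\theta)\ge2/3$, and a draw from $\mu$ gives the required guess.

**Part (c).** Let $\eta=\epsilon=1/12$, and give each of three players the action set $\{0,1\}^K$. If all play the same string $a$, each receives $\chi_a(z)$. Otherwise, consider the first position at which the strings do not all agree. Exactly one player, the *outlier*, differs there from the other two. Let $v$ be the longest common prefix of those two. They each receive $\chi_v(z)$, and the outlier receives $1-\chi_v(z)$.

Fix any two actions. Whatever the third action is, every payoff equals $\chi_v$ or $1-\chi_v$ for a prefix $v$ of one of the two fixed strings. The two nested families contribute at most $2/\sqrt t$ each in Definition 1, and the constant contributes at most $1/\sqrt t$. So all $d_{ij}\le25$.

Suppose a player uses $\theta$ under $P_\theta$. If that player is not an outlier, the relevant string is a prefix of $\theta$ and the payoff is $1$. If that player is the outlier, then $v$ is not a prefix of $\theta$ and the expected payoff is at least $1-\eta$. On the other hand, the three payoffs sum to $1+\chi_v\le2$ unless all actions agree. Their expected sum is at most $3\eta\le2$ if all agree on $a\ne\theta$. So every $\epsilon$-CCE satisfies
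$$3(1-\eta-\epsilon)\le2+\mu(\theta,\theta,\theta).$$
Thus $\mu(\theta,\theta,\theta)\ge1/2$, and a draw from $\mu$ again gives the required guess.

**Part (d).** We first build a map whose approximate fixed points reveal $\theta$. Put $N=2^K$, and identify strings with the integers $0,\dots,N-1$, most significant bit first. Norms are Euclidean unless marked.

For $j<N$, look at the first unerased position in which $z$ differs from $j$. Put $s_z(j)=-1$ if there is such a position and the bit of $j$ there is $1$. Otherwise put $s_z(j)=1$. Set $s_z(N)=-1$, and interpolate $s_z$ linearly on $[0,N]$. Then:

- $\tau+s_z(\tau)\in[0,N]$ for all $\tau\in[0,N]$;
- for the state $z=\theta$ without erasures, $s_\theta=1$ on $[0,\theta]$ and $s_\theta=-1$ on $[\theta+1,N]$;
- for each integer $j$, $s_z(j)\ne s_\theta(j)$ with probability at most $\eta$ under $P_\theta$.

Let $\Sigma$ be the probability simplex with vertices $e_0,\dots,e_N$. Define a path by $\gamma(\tau)_j=(1-|\tau-j|)_+$ for $\tau\in[0,N]$, and by $\gamma(\tau)=e_0$ for $\tau<0$. Put $\rho(x)=1-\max_j(x_j+x_{j+1})$. Both $\gamma$ and $\rho$ are $\sqrt2$-Lipschitz, and $\rho$ vanishes on the path.

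Let $h=1/100$. The *tube* $\{\rho\le2h\}$ is the union of the polytopes $T_j=\{x\in\Sigma:x_j+x_{j+1}\ge1-2h\}$. On the tube, define
$$\tau(x)=\frac{\sum_jj\,(x_j-2h)_+}{\sum_j(x_j-2h)_+},\qquad\lambda_1=\min\{\rho(x)/h,1\},\qquad\lambda_2=(\rho(x)/h-1)_+ .$$
On $T_j$, only the terms $j$ and $j+1$ can be nonzero, and the denominator is at least $1-6h$. Hence $\tau(x)\in[j,j+1]$. Thresholding and renormalizing each move $x$ by at most $6h$ in the $\ell_1$ norm, so
$$\|x-\gamma(\tau(x))\|_1\le12h.\tag{6}$$
Define $f_z:\Sigma\to\Sigma$ by $f_z(x)=e_0$ outside the tube. Inside it, with $\tau=\tau(x)$, put
$$f_z(x)=(1-\lambda_2)\,\gamma\big(\tau+(1-\lambda_1)s_z(\tau)-2\lambda_1\big)+\lambda_2e_0 .\tag{7}$$

**Lemma 4.** *The map $f_\theta$ is $\Lambda$-Lipschitz for an absolute constant $\Lambda$. If $\|f_\theta(x)-x\|\le h^2$, then $x_\theta+x_{\theta+1}\ge1/2$.*

*Proof.* On $T_j$, the function $\tau(x)-j$ is a ratio of bounded Lipschitz functions with denominator at least $1-6h$. So (7) has an absolute Lipschitz constant on $T_j$. On the polytope $\{\rho\ge2h\}$, the map equals $e_0$. These finitely many closed convex sets cover $\Sigma$. Cutting a segment into pieces that each lie in one of them proves the first claim.

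Now suppose $\|f_\theta(x)-x\|\le h^2$. Assume first that $h<\rho(x)\le2h$ and $\tau>2$. Then $f_\theta(x)$ is a mixture of $\gamma(\tau-2)$ and $e_0$, so it vanishes on the support of $\gamma(\tau)$. By (6), $x$ has a coordinate of size at least $1/2-12h$ on that support, which is a contradiction.

In all remaining cases $f_\theta(x)$ lies on the path, so $\rho(x)\le\sqrt2h^2$. Thus $x$ is in the tube, $\lambda_2=0$ and $\lambda_1\le2h$. The argument of $\gamma$ in (7) is then within $6h$ of $\tau+s_\theta(\tau)$. With (6), this gives
$$\|\gamma(\tau+s_\theta(\tau))-\gamma(\tau)\|\le6\sqrt2h+h^2+12h<1/\sqrt2 .$$
Two points of the path whose parameters lie in $[0,N]$ and differ by $1$ are at distance at least $1/\sqrt2$. Hence $|s_\theta(\tau)|\ne1$, which forces $\tau\in(\theta,\theta+1)$. By (6), $x_\theta+x_{\theta+1}\ge1-12h$. ∎

*The game.* For an integer $Q$, let $A=B$ be the set of points of $\Sigma$ whose coordinates are multiples of $1/Q$. There are at most $(N+1)^Q$ of them. Every $x\in\Sigma$ is within $Q^{-1/2}$ of one, as is seen by averaging $Q$ vertices drawn from $x$. Define
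$$u_1(x,y,z)=1-\tfrac12\|x-y\|^2,\qquad u_2(x,y,z)=\tfrac12\big(1-\|y\|^2\big)+\langle y,f_z(x)\rangle .$$
Both take values in $[0,1]$.

*Capacities.* The payoff $u_1$ does not depend on $z$, so $d_{11}=d_{12}=1$. For $u_2$, fix $z_1,\dots,z_t$ and set
$$Y_j=\sum_{e\in\{\pm1\}^2}\Big|\frac1t\sum_{k}\sigma_k\mathbf 1\big[(s_{z_k}(j),s_{z_k}(j+1))=e\big]\Big|.$$
By Cauchy–Schwarz, $\mathbb EY_j\le2/\sqrt t$.

Outside the tube, $u_2$ is constant in $z$. For $x\in T_j$, the first term of (7) depends on $z$ only through $(s_z(j),s_z(j+1))$, and it is supported on the indices $i$ with $|i-j|\le2$. The rest of $u_2$ is a constant in $[0,1]$. Hence, with $w_j(y)=\sum_{|i-j|\le2}y_i$,
$$\Big|\frac1t\sum_k\sigma_ku_2(x,y,z_k)\Big|\le\Big|\frac1t\sum_k\sigma_k\Big|+w_j(y)\,Y_j .$$
For fixed $x$, the index $j$ is fixed and $w_j\le1$, so $d_{22}\le9$. For fixed $y$, bound the maximum over $j$ by the sum and use $\sum_jw_j(y)\le5$. This gives $d_{21}\le121$.

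*Equilibria.* Draw $x,y$ independently from an $\epsilon_0$-Nash equilibrium for $P_\theta$. Put
$$\bar y=\mathbb Ey,\qquad\bar f=\mathbb E_{x,z}f_z(x),\qquad\nu=\sqrt{2\epsilon_0+1/Q}.$$
Up to terms that the player does not control, the expected payoffs are $-\frac12\mathbb E\|x-\bar y\|^2$ and $-\frac12\mathbb E\|y-\bar f\|^2$. Comparing with the actions nearest to $\bar y$ and $\bar f$ gives
$$\mathbb E\|x-\bar y\|\le\nu,\qquad\|\bar y-\bar f\|\le\nu .$$
For each $x$, we have $f_z(x)=f_\theta(x)$ with probability at least $1-2\eta$. Since $\Sigma$ has diameter $\sqrt2$,
$$\|f_\theta(\bar y)-\bar y\|\le\Lambda\nu+3\eta+\nu .$$
Choose the absolute constants $\epsilon_0$, $\eta$ and $Q$ so that the right side is at most $h^2$. Lemma 4 gives $\bar y_\theta+\bar y_{\theta+1}\ge1/2$. Draw an index $j$ from $\bar y$, and guess $j$ or $j-1$ with equal probability. The guess equals $\theta$ with probability at least $1/4$, so Lemma 3 applies. ∎

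### A.5 Proof of Corollary 1

Sufficiency follows from Theorems 1 and 2, after exchanging the players if needed. Every $\epsilon$-CE and every $\epsilon$-Nash equilibrium is an $\epsilon$-CCE, so lower bounds for CCE apply to all three concepts.

With two players, Theorem 3(a) and its mirror image rule out any set that misses $(1,1)$ or $(2,2)$. Part (b) rules out any set that misses both $(1,2)$ and $(2,1)$. Part (d) rules out every set for Nash equilibria. Part (c) rules out every set for three players. For more than three, add players who have a single action and zero payoff. ∎
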